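# Local Lipschitz constants of convolutional ReLU networks on large images

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the advantage of a local Lipschitz constant over the global one survives when the input image is large. We fix a convolution-ReLU layer with matrix $A$ and evaluate it at an $N\times N$ image containing Gaussian noise. For almost every layer, the amount by which the local constant falls below $\|A\|$ behaves in one of three ways: it has order $1/\log N$, it lies between two negative powers of $\log\log N$, or it stays bounded away from zero. The case is decided by whether a constant image, only an exponential image, or neither can activate every ReLU. In the first case we find the exact leading constant for stationary inputs, and show that the analytical bound of Avant and Morgansen attains it. We also prove that for every fully convolutional network with ReLUs and max pooling, the local constant approaches the true global constant, however small the perturbation radius.

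## I. Introduction

Small changes to an image can cause large changes in the output of a neural network [1]. Lipschitz constants turn this sensitivity into a guarantee. The global constant covers all inputs, including very unusual ones, so it is natural to work instead with a local constant around the image at hand.

Avant and Morgansen [2] bound the local constant of an affine-ReLU layer by $\|RAD\|$. The diagonal matrices $R$ and $D$ discount ReLUs that are off and inputs that are known to be zero. Related masks are used for training in [3], and local bounds are obtained by bound propagation in [4]. The work of [5] estimates global constants from local ones at sample images, while [6] uses shift invariance to compute global bounds. Asymptotic results such as [7] concern random weights. None of these works determines how the local constant of fixed weights depends on image size.

There is reason to expect a dependence. A convolution applies the same filter everywhere, so a single region in which all ReLUs are active brings $\|RA\|$ close to $\|A\|$. A large image offers many places for such a region to occur.

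We determine the size of this effect. Theorem 1 gives the exact first-order behavior of $\|RAD\|$ for stationary local masks. Theorem 2 classifies almost all convolution-ReLU layers. Theorem 3 treats networks of any depth.

The rare-region mechanism is known for Laplacians with independent random obstacles, where it produces Lifshitz tails [8]–[10]. Theorem 1 follows the strategy of that literature, which combines localization, coarse graining and the Faber–Krahn inequality. Here the operator is signed and matrix valued, its extremal wave may oscillate, and the obstacles are dependent. The obstacles are also generated by the operator itself, which is the source of the other two regimes. Our certificate for the third regime uses a local-to-global positivity idea in the spirit of [11].

Section II fixes conventions, and Section III introduces the layers and masks. Section IV estimates norms of masked convolutions. Sections V and VI apply these estimates to layers and networks. Section VII gives examples, and Section VIII lists what remains open.

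## II. Note about conventions

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. Vector inequalities are entrywise. Pixels are indexed by $\mathbb Z_N^2$, so padding is circular. An *entry* is a pixel together with a channel, and a *$w$-square* is a $w\times w$ square of pixels.

A *noisy image* is $x_0=\bar x+g$. Here $\bar x$ is any deterministic image with entries bounded by a fixed constant, and the entries of $g$ are independent centered Gaussians of fixed positive variance. "With high probability" means with probability tending to one as $N\to\infty$. Positive constants $c,C$ may depend on everything that is fixed, but never on $N$ or $w$.

## III. Lipschitz constants of convolutional layers

### A. Local Lipschitz constants

**Definition 1** ([2]). The *local Lipschitz constant* of $f$ at $x_0$ with radius $\epsilon$ is
$$L(x_0,\epsilon)=\sup_{0<\|x-x_0\|\le\epsilon}\frac{\|f(x)-f(x_0)\|}{\|x-x_0\|}.$$

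Until Section VI, $f(x)=\mathrm{relu}(Ax+b)$, where
$$(Ax)(p)=\sum_{t\in\{-k,\dots,k\}^2}K_t\,x(p+t),\qquad K_t\in\mathbb R^{c_{\rm out}\times c_{\rm in}},\quad k\ge1,$$
and the bias $b\in\mathbb R^{c_{\rm out}}$ is the same at every pixel.

Let $y=Ax_0+b$, and suppose the rows $a_i^T$ of $A$ are nonzero. The matrix $R$ of [2] is $R_\epsilon=\mathrm{diag}(r_i)$, where
$$1-r_i=\min\Big\{1,\ \frac{\mathrm{relu}(-y_i)}{\epsilon\|a_i\|}\Big\}.\tag{1}$$
Let $R_0$ be its limit as $\epsilon\to0$. At a noisy image, $R_0A$ is almost surely the Jacobian of $f$. Together with [2, Theorem 2], this gives
$$\|R_0A\|\le L(x_0,\epsilon)\le\|R_\epsilon A\|.\tag{2}$$

### B. Regular filters

Define
$$\hat A(\omega)=\sum_tK_te^{\mathrm i\omega\cdot t},\qquad \sigma(\omega)=\|\hat A(\omega)\|,\qquad \sigma_*=\max_\omega\sigma(\omega).$$
Fourier diagonalization gives $\|A\|=\sigma_*-O(N^{-2})$, so we measure all savings from $\sigma_*$.

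**Definition 2.** The filter $K=(K_t)$ is *regular* if the following hold.

(a) The maximizers of $\sigma$ are $\pm\omega_0$ modulo $2\pi$, the top singular value of $\hat A(\omega_0)$ is simple, and $H=-\nabla^2\sigma(\omega_0)$ is positive definite.

(b) The corresponding singular vectors have no zero component.

(c) Either $\omega_0\in\{0,\pi\}^2$, or $|\sin(\omega_0\cdot t)|\ge c\|t\|^{-3}$ for all nonzero $t\in\mathbb Z^2$.

We write $\nu$ for the number of maximizers. Thus $\nu=1$ in the first case of (c), and $\nu=2$ in the second.

**Proposition 1.** *Lebesgue-almost every filter is regular.*

*Proof.* We have $\sigma_*(K)=\max\langle K,Z'\rangle$ over arrays $Z'_t=\mathrm{Re}(e^{\mathrm i\omega\cdot t}W)$, where $W$ is a complex rank-one matrix with $\|W\|_F=1$. In particular, $\sigma_*$ is convex and Lipschitz. By Alexandrov's theorem it is twice differentiable at almost every $K$. At such a point, with gradient $Z$,
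$$\sigma_*(K+X)\le\sigma_*(K)+\langle Z,X\rangle+C\|X\|_F^2\quad\text{for all }X.$$
Taking $X=(Z'-Z)/2C$ gives
$$\sigma_*-\langle K,Z'\rangle\ge\|Z'-Z\|_F^2/4C.\tag{3}$$
So every maximizing pair $(\omega,W)$ has $Z'=Z$.

We claim that almost everywhere $Z_0\neq0$ and (b) holds. If either fails, the gradient vanishes on a group of variables: the tap $K_0$, or the weights of one output or input channel. With the other variables fixed, this group minimizes a convex function. However, an arbitrarily small change in the group can increase $\sigma_*$:

- If $Z_0=0$, then $W=\mathrm iW'$ with $W'$ real. Adding $sW'$ to $K_0$ gives norm at least $|\sigma_*+\mathrm is|$.
- If a component of the left singular vector vanishes, we change that row of $K_0$ so that it no longer annihilates the right singular vector. Input channels are treated by transposition.

The group is therefore a non-interior point of the convex set of minimizers. Such points form a null set, and Fubini's theorem proves the claim.

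Next, $Z'_t+Z'_{-t}=2\cos(\omega\cdot t)Z'_0$. Hence the numbers $\cos(\omega\cdot t)$, $t\in\{-1,0,1\}^2$, are Lipschitz functions of $Z'$ near $Z$. They determine $\omega$ up to sign, so the maximizers are $\pm\omega_0$.

*Case 1: $\omega_0\notin\{0,\pi\}^2$.* Two linearly independent such $t$ have $\sin(\omega_0\cdot t)\ne0$. Thus $Z$ and $\omega_0$ determine $W$, and the singular value is simple. Also $\|Z'-Z\|_F\ge c\|\omega-\omega_0\|$ near $\omega_0$, so (3) gives $H\succ0$. It follows that $\omega_0$ is locally a smooth function of $K$.

Adding $s(\cos(\omega\cdot t)-\cos(\omega_0\cdot t))Z_0$ to $\hat A(\omega)$ changes $\nabla\sigma(\omega_0)$ by $-s\sin(\omega_0\cdot t)\|Z_0\|_F^2\,t$. So $K\mapsto\omega_0$ is a submersion, and preimages of null sets are null. Almost every frequency satisfies (c), by Borel–Cantelli.

*Case 2: $\omega_0\in\{0,\pi\}^2$.* Now $\hat A(\omega_0)$ is real and $Z$ determines the real maximizer $W$, so the singular value is simple. Adding $s\sum_{j=1}^2(1-\cos(\omega_j-\omega_{0,j}))W$ to $\hat A(\omega)$ preserves $\hat A(\omega_0)$ and changes $H$ by $-sI$. At most two values of $s$ give $\det H=0$. Fubini's theorem finishes the proof. ∎

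We assume regularity from here through Section IV.

### C. Properties of masks

A *mask* is a diagonal matrix $M=\mathrm{diag}(R,D)$ with diagonal elements $m_i\in[0,1]$. Put
$$B=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad\gamma(M)=\sigma_*-\|RAD\|=\sigma_*-\lambda_{\max}(MBM),$$
and let $\mathcal E(u)=u^*(\sigma_*I-B)u\ge0$. We use three properties.

First, if $v$ is a real unit vector and $u=Mv$, then
$$\sigma_*-v^TMBMv=\mathcal E(u)+\sigma_*\sum_i(1-m_i^2)v_i^2 .$$
So if the left side is at most $\gamma$, then for $0<\tau\le1$,
$$\mathcal E(u)\le\gamma,\qquad 1-\frac{\gamma}{\sigma_*}\le\|u\|^2\le1,\qquad\sum_{m_i\le1-\tau}u_i^2\le\frac{\gamma}{\sigma_*\tau}.\tag{4}$$

Second, the symbol $\hat B(\omega)$ has top eigenvalue $\sigma(\omega)$. Let $h$ be its top unit eigenvector at $\omega_0$, chosen real if $\nu=1$. It has no zero component. Whenever $\omega$ is at least as close to $\omega_0$ as to $-\omega_0$,
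$$z^*(\sigma_*I-\hat B(\omega))z\ge c\big(\|\omega-\omega_0\|^2\|z\|^2+\|z-hh^*z\|^2\big).\tag{5}$$
The first term comes from (a). Near $\omega_0$, the second comes from the spectral gap and smoothness of the top eigenprojection. Elsewhere it is dominated by the first. The remaining frequencies are covered by complex conjugation.

Third, nearly extremal vectors can be localized. This is the IMS formula [12].

**Lemma 1.** *Let $\Gamma$ be a symmetric matrix indexed by entries, with bounded elements that vanish beyond a fixed pixel distance. For $w\le N/2$, some unit vector $v$ supported in a $w$-square satisfies $v^T\Gamma v\ge\lambda_{\max}(\Gamma)-C/w^2$.*

*Proof.* Let $\chi(p)$ be proportional to $\prod_{j=1}^2\sin\frac{\pi p_j}{w+1}$ on $\{1,\dots,w\}^2$ and zero elsewhere, with $\sum\chi^2=1$. Then
$$\sum_p\chi(p)\chi(p+t)=1-\tfrac12\sum_p(\chi(p+t)-\chi(p))^2=1-O(\|t\|^2/w^2).$$
Multiply a top unit eigenvector by each translate of $\chi$ to obtain vectors $v_a$. They satisfy $\sum_a\|v_a\|^2=1$ and $\sum_av_a^T\Gamma v_a\ge\lambda_{\max}(\Gamma)-C/w^2$. One of them has the required Rayleigh quotient. ∎

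## IV. Norms of masked convolutions

### A. Unmasked regions

Let $j_0\approx2.405$ be the first positive zero of the Bessel function $J_0$, and put $\kappa=\frac\pi2j_0^2\sqrt{\det H}$. After a linear change of variables, the Faber–Krahn inequality [13] states that for nonzero $\phi\in H^1(\mathbb R^2;\mathbb C)$,
$$\frac12\int\nabla\phi^*H\nabla\phi\ \ge\ \frac{\kappa}{|\{\phi\ne0\}|}\int|\phi|^2.\tag{6}$$
Equality holds for the first Dirichlet eigenfunction of any ellipse $\Omega=\{z:z^TH^{-1}z<\rho\}$.

The next two lemmas show that a saving as small as $\gamma$ corresponds to an unmasked area of about $\kappa/\gamma$. In both, $N\ge Cw$, so we may work on $\mathbb Z^2$ with $\hat u(\omega)=\sum_pu(p)e^{-\mathrm i\omega\cdot p}$.

**Lemma 2.** *Fix such an ellipse. If $M=I$ on the pixels of a lattice translate of $w\Omega$, then $\gamma(M)\le(\kappa/|\Omega|+o(1))/w^2$ as $w\to\infty$.*

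*Proof.* Take a real $\phi\in C_c^\infty(\Omega)$ and set $g(p)=\phi(p/w)$. Choose a vector trigonometric polynomial $\tilde h(\xi)$ that agrees to first order at $0$ with a smooth top unit eigenvector of $\hat B(\omega_0+\xi)$. Then
$$\tilde h(\xi)^*\big(\sigma_*I-\hat B(\omega_0+\xi)\big)\tilde h(\xi)=\sum_tq_te^{\mathrm i\xi\cdot t}=\tfrac12\xi^TH\xi+O(\|\xi\|^3).$$
In particular, $\sum q_t=0$ and $-\sum q_ttt^T=H$.

Define $u$ by $\hat u(\omega_0+\xi)=\tilde h(\xi)\hat g(\xi)$. For large $w$ it is supported in $w\Omega$, and $\|u\|^2\sim w^2\int\phi^2$. Moreover,
$$\mathcal E(u)=-\frac12\sum_tq_t\sum_p(g(p+t)-g(p))^2\longrightarrow\frac12\int\nabla\phi^TH\nabla\phi .$$
We use a translate of $u$ as a test vector and optimize over $\phi$. ∎

**Lemma 3.** *Fix $E,T>0$, an integer $\ell\ge1$, and $\alpha<\kappa/E$. Let $w\to\infty$ and $\tau w^2\to\infty$, with $\tau\le1$. Let $Q$ be a square of side at most $Tw$, tiled by $\ell$-squares called blocks. Suppose a real unit vector $v$ supported in $Q$ satisfies $v^TMBMv\ge\sigma_*-E/w^2$. Then, for large $w$, at least $\alpha w^2/\ell^2$ blocks have $m_i>1-\tau$ at every entry.*

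*Proof.* Call these blocks good, and suppose there is a sequence of counterexamples. Put a corner of $Q$ at the origin and let $u=Mv$.

The functions $F_w(\xi)=w^{-1}\hat u(\omega_0+\xi/w)$ and their gradients are uniformly bounded, by Cauchy–Schwarz. Along a subsequence, they converge locally uniformly. By (4) and (5), the limit has the form $\hat\phi(\xi)h$, and the frequencies farther than $\rho/w$ from $\pm\omega_0$ carry squared norm at most $C/\rho^2$. Parseval's identity and the Taylor expansion of $\sigma$ then give
$$\nu\int|\phi|^2=1,\qquad\frac\nu2\int\nabla\phi^*H\nabla\phi\le E.$$
By (6), there is a bounded set $S\subset\{\phi\ne0\}$ with $|S|>\alpha$.

Extend the tiling to the plane, and let $p(z)=\ell\lfloor wz/\ell\rfloor$. For each $t\in\{0,\dots,\ell-1\}^2$,
$$w\,u(p(z)+t)-\nu\,\mathrm{Re}\big[e^{\mathrm i\omega_0\cdot(p(z)+t)}\phi(z)h\big]\longrightarrow0\quad\text{in }L^2(S).\tag{7}$$
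To see this, first retain only the frequencies with $\|\xi\|\le\rho$ in both terms. Fourier inversion then gives uniform convergence. The discarded parts have squared $L^2$ norm at most $C\ell^2/\rho^2$, and we let $\rho\to\infty$.

Let $\mu_w(z)$ be the smallest value of $w|u_i|$ over the entries of the block at $p(z)$. We claim that
$$\lim_{\delta\to0}\limsup_{w}\big|\{z\in S:\mu_w(z)<\delta\}\big|=0.\tag{8}$$

If $\nu=1$, then $\phi$ and $h$ are real and the exponential in (7) is $\pm1$. So (8) follows from (b).

If $\nu=2$, then for each integer $n\ne0$ the function $e^{\mathrm in\omega_0\cdot p(z)}$ tends weakly to zero. Indeed, its integral over a rectangle is a normalized geometric sum, up to $O(1/w)$, and $n\ell\omega_0\notin2\pi\mathbb Z^2$ by (c). By Weyl's criterion, the phase $\omega_0\cdot p(z)+\arg\phi(z)$ becomes uniform on the circle for $z$ uniform in $S$. Each component of the wave in (7) vanishes at only two phases, so (8) follows again.

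Finally, by (4), the integral of $\mu_w^2$ over all blocks that are not good, including those outside $Q$, is at most $\ell^2E/(\sigma_*\tau w^2)\to0$. By (8), the rescaled good blocks cover all but $o(1)$ of $S$. Each has area $\ell^2/w^2$, which is a contradiction. ∎

### B. Densely placed masked entries

**Lemma 4.** *Fix $\tau\in(0,1]$ and let $2\le w\le N$. Suppose every $w$-square contains an entry with $m_i\le1-\tau$. Then*
$$\gamma(M)\ge\begin{cases}c/(w^2\log w),&\nu=1,\\ c/w^{12},&\nu=2.\end{cases}$$

*Proof.* Call these entries masked. Write $\gamma=\gamma(M)$, and let $u=Mv$ for a top unit eigenvector $v$ of $MBM$. By (4), it suffices to bound $\|u\|^2$ by $Cw^2(\log w)\gamma$ or $Cw^{12}\gamma$, respectively.

*Case 1: $\nu=1$.* Put $\psi(p)=|h^Tu(p)|$. By (5), both $\sum_p\|u(p)-hh^Tu(p)\|^2$ and the nearest-neighbor Dirichlet energy of $\psi$ are at most $C\gamma$. By (4) and (b), the sum of $\psi^2$ over pixels with a masked entry is also at most $C\gamma$.

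Effective resistances in a $w\times w$ grid are $O(\log w)$ [14]. So within a $w$-square, $(\psi(p)-\psi(q))^2$ is at most $C\log w$ times the Dirichlet energy in that square. We take $q$ to be a masked pixel and sum over a cover by squares with bounded overlap.

*Case 2: $\nu=2$.* By pigeonhole, every pixel $p$ has two masked entries in a common channel $j$, at $p+t$ and $p+t'$, where $t\ne t'$ have size $O(w)$. For any channel $l$, (b) and (c) give real numbers $\alpha,\beta=O(w^3)$ with
$$h_l=h_j\big(\alpha e^{\mathrm i\omega_0\cdot t}+\beta e^{\mathrm i\omega_0\cdot t'}\big).$$
Consider $g(q)=u_l(q)-\alpha u_j(q+t)-\beta u_j(q+t')$. The symbol of the map $u\mapsto g$ has norm $O(w^3)$ and Lipschitz constant $O(w^4)$, and it annihilates $h$ at $\omega_0$. So (5) gives $\|g\|^2\le Cw^8\gamma$.

Together with (4), this bounds the sum of $u_l(p)^2$ over all pixels sharing $(j,t,t')$ by $Cw^8\gamma$. There are $O(w^4)$ choices of $(l,j,t,t')$. ∎

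### C. Random masks

Attach independent, identically distributed random variables to the pixels. A mask $M^0$ is *local* if its value at a pixel is a fixed function of the variables within a fixed sup-distance $r$. For example, the signs of the preactivations in a convolutional network with i.i.d. input pixels define local masks.

Let $P(S)$ be the probability that $M^0=I$ on $S$, and let $Q_\ell$ be an $\ell$-square. Define
$$\theta=\lim_{\ell\to\infty}-\ell^{-2}\log P(Q_\ell)\in[0,\infty].\tag{9}$$
The square $Q_n$ contains $\lfloor n/(\ell+2r)\rfloor^2$ independent copies of $Q_\ell$. Hence the limit exists and equals the supremum of $\theta_\ell=-(\ell+2r)^{-2}\log P(Q_\ell)$.

**Theorem 1.** *Let the filter be regular and let $M^0$ be local. Let $0<\tau_N\le1$ with $\tau_N\log N\to\infty$. Suppose the mask $M=\mathrm{diag}(R,D)$ has $m_i=1$ wherever $m_i^0=1$, and $1-m_i\ge\tau_N(1-m_i^0)$ everywhere. Then, in probability,*
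$$\big(\sigma_*-\|RAD\|\big)\log N\ \longrightarrow\ \frac{\kappa\theta}{2}=\frac{\pi j_0^2}{4}\,\theta\sqrt{\det H}.$$

*Proof.* Set $w=\sqrt{\log N}$.

*Upper bound.* We may assume $\theta<\infty$. Take an ellipse as in Lemma 2 with $\theta|\Omega|<2$, and a square $Q\supset w\Omega$ of side $O(w)$. Pack $Q\setminus w\Omega$ with $\ell$-squares separated from each other and from $w\Omega$ by gaps of width $2r$. Independence gives
$$P(Q)\le P(w\Omega)\exp\big(-\theta_\ell(|Q|-w^2|\Omega|-O(w))\big).$$
We apply (9) to $Q$ and then let $\ell\to\infty$, obtaining $P(w\Omega)\ge N^{-\theta|\Omega|-o(1)}$. The image contains $N^{2-o(1)}$ independent translates of $w\Omega$, so with high probability one is unmasked. Apply Lemma 2 and let $|\Omega|\uparrow2/\theta$.

*Lower bound.* Let $0<E<\kappa\theta/2$. Choose $E'>E$, $\alpha<\kappa/E'$ and $\theta'<\theta$ such that $\alpha\theta'>2$. If $\gamma(M)\le E/w^2$, Lemma 1 supplies a vector as in Lemma 3, with $E'$ in place of $E$. The constant $T$ does not depend on $\ell$.

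Choose $\ell$ so large that
$$P(Q_{\ell-2r})<e^{-\theta'\ell^2}\qquad\text{and}\qquad T^2\ell^{-2}\log2<\alpha\theta'-2.$$
For a small $\delta>0$, the event that $m_i^0>1-\delta$ throughout $Q_{\ell-2r}$ also has probability below $e^{-\theta'\ell^2}$.

By Lemma 3 with $\tau=\delta\tau_N$, this event occurs in the interiors of at least $\alpha w^2/\ell^2$ blocks of one square. Different interiors are independent. A union bound over the position of the square and the set of blocks gives
$$\Pr\big[\gamma(M)\le E/w^2\big]\le N^2\,2^{T^2w^2/\ell^2}e^{-\alpha\theta'w^2}\longrightarrow0.\qquad∎$$

## V. Local Lipschitz constants of convolution-ReLU functions

### A. Three types of layers

The layer creates its own mask, so we must determine which inputs can activate a whole square.

**Definition 3.** A layer has

- *type I* if some constant image $x(p)=\zeta$ satisfies $Ax+b>0$;
- *type II* if it does not have type I, but some image $x(p)=e^{s\cdot p}\zeta$ on $\mathbb Z^2$, with $s\in\mathbb R^2$, satisfies $Ax>0$;
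- *type III* otherwise.

These are finite-dimensional conditions. Type I means that $\hat A(0)\zeta+b>0$ is solvable. For $z\in[0,1]^2$, put
$$G(z)=\sum_tK_t\prod_{j=1}^2z_j^{k+t_j}(1-z_j)^{k-t_j}.$$
The substitution $e^{s_j}=z_j/(1-z_j)$, together with continuity, shows that an exponential image has $Ax>0$ exactly when $G(z)\zeta>0$ for some $z$ and $\zeta$.

**Proposition 2.** *Almost every pair $(K,b)$ has the following properties.*

*(i) Unless it has type I, the system $\hat A(0)\zeta+\beta b\ge0$, $\beta\ge0$ has only the solution $(\zeta,\beta)=0$.*

*(ii) If it has type III, then $G(z)\zeta\ge0$ implies $\zeta=0$, for every $z\in[0,1]^2$.*

*Proof.* Each exceptional set is semialgebraic, so it suffices to show that it has empty interior. Given a nonzero solution, add $\delta\mathbf 1\zeta^T$ to every $K_t$ and $\delta\mathbf 1$ to $b$, with $\delta>0$ small. The vector inequality becomes strict. The resulting layer has type I in case (i), and type I or II in case (ii). ∎

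We call a layer *generic* if its filter is regular and it satisfies (i) and (ii). Almost every layer is generic.

### B. Active squares

**Lemma 5.** *For a generic layer of type II, there is $\eta>0$ with the following property. If $w$ is large and $Ax+b\ge-\eta$ on a $w$-square, then $\max_p\|x(p)\|\ge e^{cw}$.*

*Proof.* By (i) and compactness, there is $\eta>0$ such that
$$\min_j(\hat A(0)\zeta+b)_j\le-2\eta(1+\|\zeta\|)\quad\text{for all }\zeta.\tag{10}$$
Let $x^{(0)}=x$. Let $x^{(n)}(p)$ be the average of $x^{(n-1)}$ over the square of radius $\ell$ about $p$. Let $S_n$ be the given square with a border of width $n(\ell+k)$ removed, and put $\mu_n=\max_{p\in S_n}\|x^{(n)}(p)\|$.

Averaging commutes with $A$, so $Ax^{(n)}+b\ge-\eta$ on $S_n$. For $n\ge1$ and $p\in S_n$, we also have
$$\|(Ax^{(n)})(p)-\hat A(0)x^{(n)}(p)\|\le C\mu_{n-1}/\ell,$$
with $C$ independent of $\ell$. Fix $\ell\ge C/\eta$. Then (10) gives $2\eta(1+\mu_n)\le\eta+\eta\mu_{n-1}$, that is, $\mu_{n-1}\ge1+2\mu_n$. The sets $S_n$ remain nonempty for a number of steps proportional to $w$. ∎

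**Lemma 6.** *For a generic layer of type III, there are $w_0$ and $\eta>0$ such that, for every image $x$, every $w_0$-square contains an entry of $Ax+b$ that is at most $-\eta$.*

*Proof.* Stiemke's lemma says that if $F\zeta\ge0$ implies $F\zeta=0$, then $F^T\lambda=0$ for some $\lambda>0$. By (ii), each $G(z)$ therefore has full column rank and a positive left null vector $\lambda_z$. At $z_*=(\frac12,\frac12)$, where $G$ is a positive multiple of $\hat A(0)$, we apply the lemma to the system in (i). This lets us require $b^T\lambda_{z_*}<0$ as well.

Let $\Pi(z)$ be $\det(G^TG)$ times the orthogonal projection onto $\ker G(z)^T$. It is a polynomial matrix, and $\Pi(z')\lambda_z>0$ for $z'$ near $z$. Combine finitely many of the $\lambda_z$ by a partition of unity that uses only $\lambda_{z_*}$ at $z_*$. Approximate the result uniformly by a polynomial and multiply by $\Pi$. This gives a polynomial vector $\Lambda$ with
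$$\Lambda>0\text{ on }[0,1]^2,\qquad\Lambda^TG=0,\qquad b^T\Lambda(z_*)<0.$$

For large $n$, expand
$$\Lambda(z)=\sum_{p\in\{0,\dots,n\}^2}\lambda(p)\prod_{j=1}^2z_j^{p_j}(1-z_j)^{n-p_j}.$$
Checking monomials shows that $\lambda(p)=\binom n{p_1}\binom n{p_2}\big(\Lambda(p/n)+O(1/n)\big)$. So all $\lambda(p)$ are positive for large $n$, as in Bernstein's positivity theorem.

Comparing coefficients in $\Lambda^TG=0$ gives $\sum_{p+t=q}\lambda(p)^TK_t=0$ for every $q$. Consequently, for every image,
$$\sum_p\lambda(p)^T(Ax+b)(p)=\sum_p\lambda(p)^Tb=4^n\,b^T\Lambda(z_*)<0.$$
A fixed positive combination of the entries in the square thus equals a fixed negative number. Translation invariance completes the proof. ∎

### C. Asymptotics of the local Lipschitz constant

**Theorem 2.** *Consider a generic layer, a noisy image $x_0=\bar x+g$, and a fixed $\epsilon>0$. Let $\Delta$ denote either the true saving $\sigma_*-L(x_0,\epsilon)$ or the certified saving $\sigma_*-\|R_\epsilon A\|$.*

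**Type I.** *With high probability, $c/\log N\le\Delta\le C/\log N$. If $\bar x$ is a fixed constant image, then*
$$\Delta\log N\longrightarrow\frac{\pi j_0^2}{4}\,\theta\sqrt{\det H}\quad\text{in probability},\tag{11}$$
*where*
$$\theta=\lim_{\ell\to\infty}-\ell^{-2}\log\Pr[Ax_0+b\ge0\text{ on }Q_\ell]\in(0,\infty).$$
*The same limit holds for any radii $0<\epsilon_N=o(\log N)$.*

**Type II.** *With high probability,*
$$c(\log\log N)^{-12}\le\Delta\le C(\log\log N)^{-2}.$$
*If $\nu=1$, then $\Delta=(\log\log N)^{-2+o(1)}$ with high probability.*

**Type III.** *For all large $N$, $\Delta\ge c$ at every nominal input. The global Lipschitz constant is also at most $\sigma_*-c$.*

*Proof.* By (2), it suffices to treat the masks $\mathrm{diag}(R_0,I)$ and $\mathrm{diag}(R_\epsilon,I)$.

*Type I.* Any image whose pixels are sufficiently close to $\zeta$ activates every ReLU. So a large square or dilated ellipse $S$ is fully active with probability at least $e^{-C|S|}$. Conversely, an $\ell$-square contains order $\ell^2$ independent preactivations. Each is below $-\|a_i\|$ with probability at least $c$. So the probability that none is below this level is at most $e^{-c\ell^2}$.

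For constant $\bar x$, the mask $M^0=\mathrm{diag}(R_1,I)$ is local, and these estimates give $0<\theta<\infty$. By (1), both of our masks satisfy the hypotheses of Theorem 1 with $\tau_N=\min\{1,1/\epsilon_N\}$. This proves (11).

For general $\bar x$, we use these two estimates in place of the ellipse and block probabilities in the proof of Theorem 1. The rest of that proof uses only independence of disjoint sets of pixels, and it gives the two-sided bound.

*Type II.* With high probability, all entries of $x_0$ are $O(\sqrt{\log N})$. By Lemma 5, every square of side $C\log\log N$ then contains a preactivation below $-\eta$. By (1), the corresponding mask entry is at most $1-\tau$ for a fixed $\tau>0$. Lemma 4 gives both lower bounds.

For the upper bound, multiply the exponential image by $e^{Cw}$. Every image within entrywise distance one of it, on a $(w+2k)$-square at the origin, activates the central $w$-square. At any given location, the noisy image matches this pattern with probability at least $\exp(-e^{C'w})$. For $w=\lfloor c\log\log N\rfloor$ with $c$ small, this is at least $1/N$. There are $N^{2-o(1)}$ independent locations, and Lemma 2 applies.

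*Type III.* Combine Lemma 6, equation (1) and Lemma 4. The global constant is the largest value of $\|R_0A\|$ over the linear regions of $f$, so it obeys the same bound. ∎

In the setting of (11), the ratio of the certified saving to the true saving tends to one. No other method can improve the leading term of the bound in [2].

For that bound, (11) fails once $\epsilon_N/\log N\to\infty$. Indeed, for a top unit right singular vector $v$ of $A$, (1) gives $\mathbb E\|(I-R_\epsilon)Av\|^2\le C/\epsilon^2$. The certified saving is therefore $O(1/\epsilon+N^{-2})$ in probability.

## VI. Network-wide limits

In type III, and in deep networks, spectral norms can overestimate the global constant. We now compare the local constant with the true global one. No genericity is needed.

**Theorem 3.** *Let $f$ be a fixed composition of convolutions with biases, ReLUs and max pooling functions, with arbitrary strides. Let $N$ range over multiples of the total stride, and let $L_N$ be the global Lipschitz constant. At a noisy image,*
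$$L_N-\inf_{\epsilon>0}L(x_0,\epsilon)\longrightarrow0\quad\text{in probability}.$$
*If the weights and biases are rational, this difference is at most $C/\log\log N$ with high probability.*

*Proof.* We may assume $f$ is nonconstant, so that $L_N\ge c$. Up to translation, there are finitely many output coordinates. Each depends on a bounded window and is affine on the cells of a finite hyperplane arrangement in that window.

The global constant of a continuous piecewise affine map is its largest Jacobian norm [2, Lemma 1]. So some $x^*$ off all these hyperplanes has Jacobian $J$ with $\|J\|=L_N$. Lemma 1, applied to $J^TJ$, gives a unit vector $v$ supported in a $w$-square with
$$\|Jv\|\ge L_N-C/w^2.$$

The vector $Jv$ is determined by the signs of $O(w^2)$ affine functions of the $n=O(w^2)$ entries in a slightly larger square. The signs at $x^*$ define a nonempty open polyhedron $\mathcal P\subset\mathbb R^n$. Suppose a translate of this square by multiples of the total stride carries a patch of $x_0$ lying in $\mathcal P$. Perturbing in the correspondingly translated direction $v$ then gives
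$$L(x_0,\epsilon)\ge L_N-C/w^2\quad\text{for every }\epsilon>0.$$

For fixed $w$, there are finitely many possible polyhedra, independently of $N$. Each has probability bounded below, uniformly in $\bar x$. There are at least $cN^2/w^2$ disjoint translates, so with high probability one succeeds. Letting $w\to\infty$ proves convergence.

For rational parameters, write $\mathcal P=\{x:Fx+d>0\}$, where the rows of $[F\ d]$ are integer vectors of bounded norm. The system
$$Fx+\beta d\ge\mathbf 1,\qquad\beta\ge1$$
is feasible. It has a solution obtained by solving a nonsingular square subsystem with equality and setting the other variables to zero. By Cramer's rule and Hadamard's inequality, the components of this solution are at most $e^{Cn}$ in absolute value.

Thus $\mathcal P$ contains a cube of side $e^{-C'n}$ about $x/\beta$, within distance $e^{C'n}$ of the origin. Its probability is at least $\exp(-e^{C''w^2})$. This is at least $1/N$ when $w^2$ is a small multiple of $\log\log N$, and again some translate succeeds with high probability. ∎

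## VII. Examples

Each type contains a nonempty open set of layers.

**Type I.** A layer has type I if $b>0$ or if $\hat A(0)$ has full row rank. This includes almost every layer with $c_{\rm out}\le c_{\rm in}$. For the $3\times3$ averaging filter, $\sigma_*=1$, $\omega_0=0$ and $H=\frac23I$. At a constant image plus noise,
$$L(x_0,\epsilon)=1-\frac{\pi j_0^2\,\theta+o(1)}{6\log N}.$$

**Type II.** Take one input channel and the two preactivations
$$y_1(p)=\sum_{\|t\|=1}x(p+t)-5x(p),\qquad y_2(p)=x(p)-1.$$
A constant image would need both $\zeta<0$ and $\zeta>1$, whereas a steep positive exponential has $Ax>0$. Both facts persist under small changes of the parameters.

This layer is generic, with $\omega_0=(\pi,\pi)$ and $\sigma_*=\sqrt{82}$. An exponential image can activate a square of side $cN$, so Lemma 2 gives $L_N=\sqrt{82}-O(N^{-2})$. Hence, with high probability,
$$L_N-L(x_0,\epsilon)=(\log\log N)^{-2+o(1)}.$$
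The double logarithm in Theorem 3 is therefore unavoidable, even for one layer with integer weights.

**Type III.** Take one input channel, one filter with positive taps, one filter with negative taps, and negative biases. A constant or exponential image has a single sign, so it cannot activate both channels.

## VIII. Conclusion

On large noisy images, the local Lipschitz constant of a fully convolutional network approaches the global one. For almost every single layer, a finite-dimensional test on the weights decides whether the saving over $\|A\|$ decays logarithmically, decays doubly logarithmically, or persists. In the first case, with stationary input, the bound of [2] captures the whole leading term. These results are asymptotic and the convergence is slow, so they do not conflict with the gains reported in [2] at fixed resolution.

Two exponents remain undetermined. In type II with $\nu=2$, we only place the power of $1/\log\log N$ between $2$ and $12$. In Theorem 3, the best power valid for all rational networks lies between $1$ and $2$.

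## References

[1] C. Szegedy et al., "Intriguing properties of neural networks," ICLR, 2014.

[2] T. Avant and K. A. Morgansen, "Analytical bounds on the local Lipschitz constants of ReLU networks," arXiv:2104.14672.

[3] Y. Huang, H. Zhang, Y. Shi, J. Z. Kolter and A. Anandkumar, "Training certifiably robust neural networks with efficient local Lipschitz bounds," arXiv:2111.01395.

[4] Z. Shi et al., "Efficiently computing local Lipschitz constants of neural networks via bound propagation," arXiv:2210.07394.

[5] D. Zou, R. Balan and M. Singh, "On Lipschitz bounds of general convolutional neural networks," arXiv:1808.01415.

[6] P. Pauli, D. Gramlich and F. Allgöwer, "Lipschitz constant estimation for general neural network architectures using control tools," arXiv:2405.01125.

[7] P. Geuchen, D. Stöger, T. Telaar and F. Voigtlaender, "Upper and lower bounds for the Lipschitz constant of random neural networks," arXiv:2311.01356.

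[8] M. D. Donsker and S. R. S. Varadhan, "On the number of distinct sites visited by a random walk," *Comm. Pure Appl. Math.*, vol. 32, 1979.

[9] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media*. Springer, 1998.

[10] M. Biskup and W. König, "Long-time tails in the parabolic Anderson model with bounded potential," *Ann. Probab.*, vol. 29, 2001.

[11] M. Einsiedler, R. Mouat and S. Tuncel, "When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?" *Monatsh. Math.*, vol. 140, 2003.

[12] H. Cycon, R. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*. Springer, 1987.

[13] A. Henrot, *Extremum Problems for Eigenvalues of Elliptic Operators*. Birkhäuser, 2006.

[14] A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky and P. Tiwari, "The electrical resistance of a graph captures its commute and cover times," *Comput. Complexity*, vol. 6, 1996.
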